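# The Memory Needed for Safe Co-design: A Sharp Exponent for Almost Every State-dependent Fading Channel with a Noisy Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle moving through a factory shadows the radio links of nearby control loops, so its route and the transmission power must be chosen together. Hu, Wang, Orlik, Koike-Akino and Guo optimized this choice over stationary policies. This paper asks how the optimal cost falls when the policy has $m$ states of memory. The loops obey two-rate Lyapunov bounds, the policy receives no acknowledgements, and the cost is a long-run average. The vehicle is a Markov decision process that is irreducible under every stationary policy and in which every action may leave it in place. For almost every table of dropout probabilities such that safety is achievable but not free, the optimal cost with $m$ states exceeds the unrestricted optimum by
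$$m^{-\frac2d-\frac2{r-d+1}}$$
up to logarithmic factors. Here $d$ is the number of loops that bind at the optimum of a linear program, and $r$ is the number of region–power pairs that this optimum uses. The lower bound covers all randomized finite-state policies. It is matched by a policy that counts visits and occasionally rounds the counts on a lattice.

**Index Terms.** Co-design, shadow fading, stochastic safety, finite-state policies, geometry of numbers.

## I. Introduction

### A. Background and Motivation

In the factory model of Hu et al. [1], a forklift is a Markov decision process (MDP), and a nearby control loop loses a packet with probability $\theta(s,p)$ when the forklift is in region $s$ and the power is $p$. The designer minimizes the cost of motion and power while keeping the loop stable. History-dependent policies are defined in [1], but the optimization is restricted to stationary ones.

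This restriction loses performance, although the forklift is fully observed. Plant errors compound multiplicatively, so their expectation is dominated by unlucky stretches of shadow and low power. A stationary policy must pay for a margin against these stretches at every step. A policy with memory can record the exposure that has occurred and compensate for it.

Exposure is a real number, and a finite automaton can record it only approximately. How much does that approximation cost, and what should the automaton store?

### B. Related Work

The co-design problem of [1] was extended to Markov channels in [2], again with optimization over stationary policies. The work in [3] treats several loops and designs input sequences for mobile agents under Lyapunov-type performance constraints. Safety in expectation is a risk-sensitive constraint, and linear programs for risk-sensitive control are discussed in [4].

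The closest work on memory concerns average payoffs under worst-case guarantees [5] and in energy MDPs [6]. For strongly connected, pumpable energy MDPs, [6] obtains the value of a linear program and approaches it with finite memory. The rescue mode used below comes from these papers. The energy counters of [6] have integer updates, so the question of precision does not arise there. General memory bounds for discounted, partially observed MDPs are given in [7]. To our knowledge, no earlier work determines the rate at which memory reduces the cost under a stability constraint of the present kind.

Several other tools are borrowed. Steering a counter by reversing its drift at a threshold is familiar from power–delay tradeoffs [8], [9]. Lemma IV.6 combines a standard Borel–Cantelli argument with Minkowski's second theorem [10] and randomized rounding. Lemma IV.7 adapts the discrete parabolic Aleksandrov–Bakelman–Pucci argument [11], [12] to martingales.

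### C. Contribution

For the model of Section II, Theorem IV.3 gives the exact exponent of the memory–cost tradeoff for almost every channel on which safety is achievable but not free. The costs are arbitrary, and the vehicle needs only satisfy Assumption II.1.

The theorem also identifies what to store. Storing the exposure on a uniform grid guarantees the exponent $2/d$. Storing visit counts gains a further $2/(r-d+1)$, and no finite-state policy gains more. The words "almost every" cannot be removed: on a dense set of channels the gap falls faster than every power of $m$.

Section II gives the model, and Section III gives two facts about safety. Section IV presents the tradeoff, Section V works two examples, and Section VI concludes. The longer proofs are in the Appendix.

**Notations.** The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes positive constants that may change between occurrences. They may depend on the model, including $\theta$, but not on $m$, $n$, $H$, $\Delta$ or the policy under study. Hoeffding's lemma is used in the form $\mathbb Ee^{X}\le e^{\mathbb EX+a^2/2}$ for $X$ in an interval of length $2a$.

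## II. System Model

### A. The $\mathcal G$ System Model

There are $D$ control loops. Loop $i$ has a Lyapunov value $V_i(t)\ge0$ satisfying
$$V_i(t+1)\le\begin{cases}\alpha_iV_i(t)+\omega_i,&\text{if its packet is dropped at time }t,\\ \beta_iV_i(t)+\omega_i,&\text{otherwise,}\end{cases}\tag{1}$$
where $\alpha_i>\beta_i\ge0$ and $\omega_i\ge0$ bounds the disturbance. Such two-rate bounds are standard; see [13]. They hold with equality for $V=|x|$ in an undisturbed scalar linear plant.

### B. The $\mathcal M$ System Model

The vehicle has a set $S$ of $N$ regions, a finite action set $A$, and transition probabilities $P(s'|s,a)$. The finite set $\Omega$ lists the power settings of the $D$ transmitters. Write $u=(s,a,p)\in\mathcal U=S\times A\times\Omega$. The one-step cost is any function $c:\mathcal U\to\mathbb R$.

**Assumption II.1.** Every deterministic stationary policy makes the chain on $S$ irreducible, and $P(s|s,a)>0$ for all $s,a$.

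This holds on a connected floor if every command can result in a stall or in a slip to any adjacent region. It is assumed throughout.

### C. State Dependent Dropout Channel Model

A *policy* draws $(a_t,p_t)$ given $u_0,\dots,u_{t-1}$ and $s_t$. As in [1], it does not observe packet losses. Conditionally on the whole sequence $(u_t)$, losses at different times are independent, and loop $i$ loses its packet at time $t$ with probability $\theta_i(s_t,p_t)$. The *table* $\theta$ belongs to $(0,1)^{DN|\Omega|}$. Define the *exposure*
$$\ell_i(u)=\ell_i(s,p)=\ln\big[\alpha_i\theta_i(s,p)+\beta_i(1-\theta_i(s,p))\big].$$
The map $\theta\mapsto\ell$ is a diffeomorphism onto an open set, so null sets of $\theta$ and of $\ell$ correspond.

**Definition II.2 (Stochastic Safety).** A policy is *safe* if, for every loop $i$ and initial region $s$,
$$\lim_{t\to\infty}\mathbb E_s\exp\sum_{j<t}\ell_i(u_j)=0.$$
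Equivalently, $\mathbb E_sV_i(t)\to0$ for all loops satisfying (1) with $\omega_i=0$.

**Definition II.3.** An *$m$-state policy* consists of a memory set of at most $m$ elements, an initial element $y_0$, and a time-invariant kernel that draws $(a_t,p_t,y_{t+1})$ given $(s_t,y_t)$.

Thus memory updates may be random, and any clock counts as memory. Stationary policies have $m=1$. The cost of a policy is
$$J(\pi)=\max_s\ \limsup_{t\to\infty}\frac1t\,\mathbb E_s\sum_{j<t}c(u_j).$$
Let $J_m$ be its infimum over safe $m$-state policies, and $J_\infty$ its infimum over all safe policies.

**Remark II.4.** Take $D=1$, $\beta_1=0$ and $\alpha_1=1/\xi(T)$, in the notation of [1]. A stationary policy of [1] is then safe exactly when its matrix $P_m\operatorname{diag}(\theta)$ has spectral radius below $\xi(T)$. This is the spectral form of the norm constraint in [1]. Average cost is used here, as in [2], because under a fixed discount a policy with memory could postpone safe behavior and make its price arbitrarily small.

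## III. Stochastic Safety

Under a finite-state policy, $z_t=(s_t,y_t)$ is a Markov chain. On the states reachable from $S\times\{y_0\}$, define
$$W_i(z,z')=\mathbb E\big[e^{\ell_i(u_0)}\mathbb 1_{\{z_1=z'\}}\,\big|\,z_0=z\big].$$

**Proposition III.1.** If a finite-state policy is safe, then each $W_i$ has spectral radius below one. Consequently $\mathbb EV_i(t)$ decays exponentially when $\omega_i=0$ and is bounded otherwise.

*Proof.* Safety says that $(W_i^t\mathbf 1)(z)\to0$ at the initial states. Since $W_i$ has the same support as the transition matrix, this holds at every reachable state. Hence $W_i^t\to0$. The last claim follows by iterating (1). ∎

For the converse direction, divide time into blocks of $b$ steps, and let $\Lambda_i$ be the sum of $\ell_i(u_t)$ over a block.

**Proposition III.2.** Suppose each memory state $y$ that a finite-state policy can occupy between blocks is assigned real *debts* $x_i(y)$. If the memory state $y^+$ after a block satisfies
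$$\mathbb E\big[e^{\Lambda_i-x_i(y^+)}\,\big|\,s,y\big]<e^{-x_i(y)}\quad\text{for all }i,s,y,\tag{2}$$
then the policy is safe.

*Proof.* The finitely many inequalities hold with a common factor below one. Thus $\mathbb E\exp(\sum_{j<t}\ell_i(u_j)-x_i(y_t))$ decays geometrically along block boundaries. The debts and the exposure within a block are bounded. ∎

## IV. Safety and Efficiency: The Value of Memory

Call $\mu\in\mathbb R^{\mathcal U}$ *balanced* if
$$\sum_{a,p}\mu(s',a,p)=\sum_{s,a,p}P(s'|s,a)\,\mu(s,a,p)\quad\text{for all }s'.$$
Its *marginal* is $\bar\mu(s,p)=\sum_a\mu(s,a,p)$. Let $\mathcal O$ be the set of balanced probability vectors. The optimal cost without safety is $J^0=\min_{\mu\in\mathcal O}c\cdot\mu$.

**Problem IV.1 (Linear Relaxation).**
$$J^*=\min\{c\cdot\mu:\ \mu\in\mathcal O,\ \ \ell_i\cdot\mu\le0\ \text{ for } i=1,\dots,D\}.$$

**Lemma IV.2.** If $\pi$ is safe, then Problem IV.1 is feasible and $J(\pi)\ge J^*$.

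*Proof.* Any limit point $\mu$ of the expected empirical frequencies of $(u_t)$ lies in $\mathcal O$ and has $c\cdot\mu\le J(\pi)$. Safety and Jensen's inequality give $\ell_i\cdot\mu\le0$. ∎

Let $\Theta$ be the set of tables for which a safe policy exists and $J^*>J^0$. This set is open. Indeed, the first condition means that some rule for one finite block has $\mathbb E_se^{\Lambda_i}<1$ for all $s,i$. The second means that $\max_i\ell_i\cdot\mu>0$ on the compact set of minimizers defining $J^0$.

**Theorem IV.3.** Fix a vehicle satisfying Assumption II.1, a cost $c$, and rates $\alpha_i>\beta_i\ge0$. The following hold for Lebesgue-almost every $\theta\in\Theta$.

1. All solutions of Problem IV.1 have the same marginal $\bar\mu^*$. Let $r$ be the size of its support and $d$ the number of loops with $\ell_i\cdot\bar\mu^*=0$. Then $1\le d<r$ and $N\le r\le N+d$.
2. One has $J_\infty=J^*$ and, for all sufficiently large $m$,
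$$\frac{m^{-\kappa}}{(\ln m)^{C}}\ \le\ J_m-J_\infty\ \le\ m^{-\kappa}(\ln m)^{C},\qquad \kappa=\frac2d+\frac2{r-d+1}.$$

In particular, no finite-state policy is optimal, and an excess cost $\epsilon$ takes $\kappa^{-1}\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$ bits of memory.

**Remark IV.4.** With one loop, $\kappa=2+2/N$ if the relaxed optimum uses a single power in every region, and $\kappa=2+2/(N+1)$ otherwise.

### A. Geometry of the Visit Counts

A solvable linear program has a strictly complementary primal–dual solution [14]. For $\theta\in\Theta$, this gives an optimizer $\mu^*$, multipliers $\nu_i\ge0$ and reduced costs $\varrho(u)\ge0$ such that
$$c\cdot\mu=J^*(\mathbf 1\cdot\mu)+\varrho\cdot\mu-\sum_i\nu_i\,\ell_i\cdot\mu\quad\text{for every balanced }\mu,\tag{3}$$
$$B:=\{u:\mu^*(u)>0\}=\{u:\varrho(u)=0\},\qquad I:=\{i:\nu_i>0\}=\{i:\ell_i\cdot\mu^*=0\}.$$

Let $\bar B$ be the set of pairs $(s,p)$ occurring in $B$, and put $r=|\bar B|$ and $d=|I|$. Identify $\mathbb R^{\bar B}$ with $\mathbb R^r$, with standard basis $e_{s,p}$. Three objects are needed:

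- $L$ is the $d\times r$ matrix with entries $\ell_i(s,p)$, for $i\in I$ and $(s,p)\in\bar B$.
- $\mathcal E\subset\mathbb R^r$ is the space of marginals of balanced vectors supported on $B$, and $\mathcal E_0=\mathcal E\cap\mathbf 1^\perp$.
- $\Pi$ is the orthogonal projection onto $\mathcal E^\perp$, and $q=\dim\mathcal E^\perp$.

For a vector $k$ of visit counts, the map
$$\Psi k=(\mathbf 1\cdot k,\ \Pi k,\ Lk)$$
records the elapsed time, the fluctuation that no policy can steer, and the exposure.

**Lemma IV.5.** There is a finite union $\mathcal Z$ of proper algebraic sets such that, if $\theta\in\Theta$ and $\ell\notin\mathcal Z$, then:

1. Part 1 of Theorem IV.3 holds, $q=r-d-1$, the map $L:\mathcal E_0\to\mathbb R^d$ is bijective, and $\Psi$ is invertible.
2. There is $G:S\to\mathcal E^\perp$ with
$$\Pi e_{s,p}=G(s)-\sum_{s'}P(s'|s,a)G(s')\quad\text{for all }(s,a,p)\in B.\tag{4}$$
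3. Under every policy, the martingale
$$M_t=\sum_{j<t}\Big[G(s_{j+1})-\sum_{s'}P(s'|s_j,a_j)G(s')\Big]$$
has bounded increments. The conditional variance of $M_{t+N}-M_t$ is at least $1/C$ in every unit direction of $\mathcal E^\perp$.

*Proof.* See the Appendix. ∎

If $u_0,\dots,u_{t-1}\in B$ and $K_t\in\mathbb Z^r$ counts their region–power pairs, then (4) gives
$$M_t=\Pi K_t+G(s_t)-G(s_0).\tag{5}$$

From now on, $n$ is a power of two. Put
$$\delta_n=n^{-\frac{q+2}{2d}},\qquad \|k\|_n=\max\Big\{\frac{|\mathbf 1\cdot k|}{n},\ \frac{|\Pi k|}{\sqrt n},\ \frac{|Lk|}{\delta_n}\Big\}.$$
Since $n\cdot n^{q/2}\cdot\delta_n^d=1$, the volume of the unit ball of this norm does not depend on $n$.

**Lemma IV.6.** For almost every $\theta\in\Theta$ and all sufficiently large $n$:

1. Every nonzero $k\in\mathbb Z^r$ has $\|k\|_n>(\ln n)^{-2}$.
2. For every $v\in\mathbb R^r$ there is a random $\hat v\in\mathbb Z^r$ with $\mathbb E\hat v=v$ and $\|\hat v-v\|_n\le(\ln n)^{2r}$.

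*Proof.* See the Appendix. ∎

### B. Lower Bound

An efficient safe policy must track its exposure accurately. By Lemma IV.6, its state then determines the entire count vector, and hence $(t,M_t)$. It remains to show that this pair takes many values.

A Gaussian bound on point probabilities is unavailable, because a controller can concentrate a martingale by adjusting its variance [15]. An occupation estimate suffices.

**Lemma IV.7.** Let $X_0=0,X_1,\dots,X_\tau$ be a martingale in $\mathbb R^q$ on a finite probability space with trivial initial $\sigma$-field. Suppose its increments have norm at most $\Gamma$ and conditional variance at least $1/\Gamma$ in every unit direction. For $R\ge1$ and a finite set $F\subset\{0,\dots,\tau-1\}\times\mathbb R^q$, let
$$Q=\mathbb E\,\#\Big\{j:\ (j,X_j)\in F,\ \max_{l\le j}|X_l|\le R\Big\}.$$
Then $Q^{q+1}\le C_{q,\Gamma}\,R^q|F|$.

*Proof.* See the Appendix. ∎

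**Proposition IV.8.** For almost every $\theta\in\Theta$ and all sufficiently large $n$, every safe $m$-state policy with $J(\pi)-J^*\le\delta_n^2/(n\ln^5n)$ has $m\ge n^{1+q/2}/(\ln n)^C$.

*Proof.* See the Appendix. ∎

### C. Count-and-Round Algorithm

The policy works in blocks of a fixed length $b$ and uses two kinds of rule.

*1) Steering and rescue rules.* Let $\sigma\in\{\pm1\}^I$. Since $L$ maps $\mathcal E_0$ onto $\mathbb R^d$, a small perturbation of $\mu^*$ gives $\mu^\sigma\in\mathcal O$ with support $B$ such that $\sigma_i\,\ell_i\cdot\mu^\sigma<0$ for $i\in I$ and $\ell_i\cdot\mu^\sigma<0$ for $i\notin I$. *Steering rule $\sigma$* draws $(a,p)$ in region $s$ with probability proportional to $\mu^\sigma(s,a,p)$. Its chain is irreducible, with long-run frequencies $\mu^\sigma$. Thus, for large $b$ and every starting region,
$$\sigma_i\mathbb E\Lambda_i\le-2\quad(i\in I),\qquad \mathbb E\Lambda_i\le-2\quad(i\notin I).\tag{6}$$
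The *rescue rule* plays the first $b$ steps of a fixed safe policy. For large $b$ and every starting region,
$$\mathbb Ee^{\Lambda_i}\le e^{-2}\quad\text{for all }i.\tag{7}$$
Fix such a $b$ and an integer $C_0>b\max_{i,u}|\ell_i(u)|+2$.

*2) Memory.* Put $g=(\ln n)^{2r}$ and $\Delta=g\delta_n$, with $n$ large enough that $\Delta\le1$. Let $H\ge1$ be an integer.

A *normal state* consists of $k\in\mathbb Z^r$ and integer debts $x_i\ge0$ for $i\notin I$. For $i\in I$, the debt is $x_i=(Lk)_i$. These satisfy
$$|\mathbf 1\cdot k|\le3gn,\qquad|\Pi k|\le3g\sqrt n,\qquad\max_i|x_i|\le H.\tag{8}$$
The initial state is the zero normal state. There are also *rescue states* $j=1,\dots,H+C_0$, in which every debt equals $j$. Within a block, the policy additionally stores the history of that block, which multiplies the number of states by a constant.

*3) Updates.* From a normal state, do the following.

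- **Step 1.** Play one block of the steering rule $\sigma_i=\operatorname{sign}x_i$, with $\operatorname{sign}0=1$. Add the block's counts to $k$. For $i\notin I$, replace $x_i$ by $\max(0,x_i+\lceil\Lambda_i\rceil)$.
- **Step 2.** If either of the first two bounds in (8) fails, replace $k$ by the rounding $\hat v$ of $v=\Psi^{-1}(0,0,Lk+\Delta^2\mathbf 1)$ from Lemma IV.6.
- **Step 3.** If the third bound in (8) fails, switch to rescue state $H+C_0$. Otherwise, make this switch with probability $e^{-H}$.

From rescue state $j$, play the rescue rule and move to $j-1$, where $0$ means the zero normal state.

Counting records the exposure of the binding loops without error. Only Step 2 introduces rounding noise. Compensating for it costs order $\Delta^2$, and it occurs with frequency $O(1/n)$.

**Proposition IV.9.** For almost every $\theta\in\Theta$, all sufficiently large $n$ and a suitable $H=O(\ln n)$, this policy is safe, has at most $n^{1+q/2}(\ln n)^C$ states, and satisfies $J(\pi)-J^*\le(\ln n)^C\delta_n^2/n$.

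*Proof.* See the Appendix. ∎

*Proof of Theorem IV.3.* Part 1 is contained in Lemma IV.5. Lemma IV.2 and Proposition IV.9 give $J_\infty=J^*$. Since $q+2=r-d+1$,
$$\delta_n^2/n=\big(n^{1+q/2}\big)^{-\kappa}.$$
Given a large $m$, use the least $n$ for which the memory bound in Proposition IV.8 exceeds $m$, and the greatest $n$ for which the memory bound in Proposition IV.9 is at most $m$. In both cases $n^{1+q/2}$ is within a factor $(\ln m)^C$ of $m$. The two choices give the two inequalities. ∎

Two simpler variants show what can be guaranteed without Lemma IV.6.

**Proposition IV.10.** Let $\theta\in\Theta$ and $\ell\notin\mathcal Z$. For all sufficiently large $m$, one has $J_m-J^*\le m^{-2/d}(\ln m)^C$. If all exposures are rational, then $J_m-J^*\le\exp(-m^{1/D}/C)$. Tables of the latter kind are dense in $\Theta$.

*Proof.* See the Appendix. ∎

## V. Worked Examples

Both examples have one loop, with $\alpha=2$ and $\beta=0$. The stated exponents hold for almost every table near the given one.

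### A. Power Control Alone

Let $N=1$. Low power has cost $0$ and dropout probability $0.9$. High power has cost $1$ and dropout probability $0.1$. A stationary policy using high power with probability $x$ is safe exactly when $1.8(1-x)+0.2x<1$, so $J_1=0.5$. In contrast, $J^*=\ln1.8/\ln9\approx0.268$. Here $d=1$, $r=2$ and $\kappa=3$.

### B. A Two-Region Forklift

The following data are taken from [1].

| | $\theta(s,p_L)$ | $\theta(s,p_H)$ | Cost of Stay | Cost of Go |
|---|---|---|---|---|
| $s_1$ | 0.4 | 0.1 | 1.5 | 0.5 |
| $s_2$ | 0.9 | 0.4 | 1 | 1 |

The two powers cost $0.5\lambda$ and $2\lambda$. To meet Assumption II.1, let each command have the opposite effect with probability $0.1$. Constant high power is safe.

The frequency $x$ of $s_1$ ranges over $[0.1,0.9]$. The balance equation gives the least motion cost as $\max(1-0.5x,\ 1.75x-0.125)$. The unconstrained optimum therefore uses $x=1/2$ and low power, and its mean exposure is $\ln1.2>0$.

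Removing one unit of mean exposure costs $1.75/\ln2.25$ by increasing $x$. It costs $1.5\lambda/\ln4$ by raising the power in $s_1$, and $1.5\lambda/\ln2.25$ by raising it in $s_2$. In both cases below, the cheapest option suffices.

| $\lambda$ | Relaxed optimum | $J^*$ | $r$ | $\kappa$ |
|---|---|---|---|---|
| 1 | $x=0.5$, both powers in $s_1$ | 1.447 | 3 | $8/3$ |
| 3 | $x\approx0.725$, low power only | 2.643 | 2 | $3$ |

Thus the price of power changes the exponent while the vehicle and the channel stay fixed.

## VI. Conclusion

For two-rate loops without acknowledgements and a vehicle satisfying Assumption II.1, two integers read from a linear program determine the memory–cost exponent on almost every channel in $\Theta$. Counting visits and rounding rarely attains this exponent. The exact logarithmic factors are not determined here, and deterministic motion between several regions is not covered.

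## Appendix

### Proof of Lemma IV.5

*Part 1.* There are finitely many candidates for $(B,I)$. For each, $\mathcal E$ and $\mathcal E_0$ depend only on $B$ and $P$. Say that $c$ *induces* a linear form $\hat c$ on $\mathcal E_0$ if $\hat c(\bar\mu)=c\cdot\mu$ for every balanced $\mu$ of total mass zero supported on $B$. This notion does not involve $\ell$.

Put $\ell$ in $\mathcal Z$ if either of the following holds for some candidate:

- The restriction of $L$ to $\mathcal E$ or to $\mathcal E_0$ does not have maximal rank.
- One has $\dim\mathcal E_0>d$, the cost induces a nonzero form $\hat c$, and $\hat c$ and the rows of $L$ are linearly dependent on $\mathcal E_0$.

These conditions define proper algebraic sets.

Now take the actual $(B,I)$, with $\ell\notin\mathcal Z$. If $I$ were empty, (3) would give $J^0\ge J^*$. Hence $d\ge1$. Since $L\bar\mu^*=0$, maximal rank forces $\dim\mathcal E>d$. Thus $\dim\mathcal E_0\ge d$, and $L$ has rank $d$ on $\mathcal E_0$.

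By (3), $c$ induces the form $-\sum_{i\in I}\nu_i\ell_i$. It is nonzero and lies in the row span of $L$, so $\dim\mathcal E_0=d$. Therefore $L$ is bijective on $\mathcal E_0$, $\Psi$ is invertible, and $q=r-d-1\ge0$.

Again by (3), every optimizer is supported on $B$ and has $L\bar\mu=0$. Its marginal is thus $\Psi^{-1}(1,0,0)$. The regions charged by $\mu^*$ form a closed set for some deterministic stationary policy. Hence all regions are charged, and $r\ge N$. The bound $r\le N+d$ is proved next.

*Part 2.* On $\mathbb R^B$, the linear map $\mu\mapsto\Pi\bar\mu$ vanishes on the kernel of
$$\mu\mapsto\sum_{(s,a,p)\in B}\mu(s,a,p)\big(e_s-P(\cdot|s,a)\big)\in\mathbb R^S.$$
It therefore factors through this map, which gives (4).

If $f\in\mathcal E^\perp$ and $f\cdot G$ is constant on $S$, then (4) gives $f=0$. Thus $f\mapsto f\cdot G$ is injective modulo constants. Hence $q\le N-1$, that is, $r\le N+d$.

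*Part 3.* Let $p_*$ be the least positive transition probability. For each nonempty proper $S'\subset S$, some region outside $S'$ enters $S'$ with positive probability under every action. Otherwise a deterministic stationary policy would make $S\setminus S'$ closed. Start from any target region and add such regions one at a time. This shows that every policy reaches the target within $N$ steps with conditional probability at least $p_*^N$.

By Part 2 and compactness, $f\cdot G$ has oscillation at least $2\gamma$, for some $\gamma>0$ and all unit $f\in\mathcal E^\perp$. Choose a target where $f\cdot G$ differs from its present value by at least $\gamma$. If the target is reached within $N$ steps, some step $j$ changes $f\cdot G$ by at least $\gamma/N$.

By Assumption II.1, the law $P(\cdot|s_j,a_j)$ gives mass at least $p_*$ to both $s_j$ and $s_{j+1}$. The variance of $f\cdot G$ under this law is therefore at least $p_*\gamma^2/(2N^2)$. The conditional variance of $f\cdot(M_{t+N}-M_t)$ is the expected sum of the one-step variances, so it is at least $p_*^{N+1}\gamma^2/(2N^2)$. ∎

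### Proof of Lemma IV.6

*Part 1.* Fix a candidate $(B,I)$ with $d\ge1$ and $\dim\mathcal E=d+1$. Let $L$ range over a compact set on which $\Psi$ is invertible. Countably many such choices cover all cases of Lemma IV.5.

Put $\eta=(\ln n)^{-2}$. For large $n$, the inequality $\|k\|_n\le\eta$ implies
$$|k|\le Cn,\qquad|\Pi k|\le\sqrt n,\qquad|Lk|\le\eta\delta_n.$$
For fixed $k\ne0$, the last condition confines each row of $L$ to a slab, so it holds on a set of measure at most $C(\eta\delta_n/|k|)^d$. For $R\ge1$, a volume comparison shows that at most $CR^{d+1}n^{q/2}$ integer vectors have $R\le|k|<2R$ and $|\Pi k|\le\sqrt n$.

Summing over powers of two $R\le Cn$, the set of $L$ for which Part 1 fails at $n$ has measure at most
$$C\eta^d\delta_n^dn^{q/2}\sum_RR\ \le\ C(\ln n)^{-2d}.$$
This is summable over $n=2^j$, and the Borel–Cantelli lemma applies.

*Part 2.* Minkowski's second theorem [10] states that the product of the $r$ successive minima of a norm on $\mathbb Z^r$ is at most $2^r$ divided by the volume of its unit ball. That volume is constant here. By Part 1, there are thus $r$ linearly independent integer vectors of norm at most $C(\ln n)^{2r-2}$.

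Expand $v$ in these vectors, and round each coefficient to an adjacent integer without bias. The error is at most $Cr(\ln n)^{2r-2}\le(\ln n)^{2r}$ for large $n$. ∎

### Proof of Lemma IV.7

The cases $q=0$ and $Q=0$ are immediate. A *history* of length $j$ is an atom of positive probability of the $j$th $\sigma$-field, and $X(h)$ is the value of $X_j$ on it. Call it *live* if $|X_l|\le R$ for all $l<j$. A live history has $|X(h)|\le R+\Gamma$.

For a live $h$ of length $j$, let $Q(h)$ be the conditional expected number of counted times from $j$ onward. If $j=\tau$ or $|X(h)|>R$, then $Q(h)=0$. Otherwise its extensions $h^+$ are live, and
$$Q(h)=\mathbb 1_F(j,X(h))+\mathbb E[Q(h^+)\mid h].$$
For each pair $(j,x)$ that occurs, fix a history $h_{j,x}$ maximizing $Q(h)$ among live histories of length $j$ with $X(h)=x$.

Consider the affine functions $f(x)=f_0+f_1\cdot x$ with
$$Q/2\le f_0<Q,\qquad|f_1|\le\frac{Q}{2(R+\Gamma)}.$$
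Their coefficients fill a set of volume at least $Q^{q+1}/(C_{q,\Gamma}R^q)$. Each $f$ is nonnegative at the endpoints of live histories, and $f(0)<Q$.

Given $f$, take the largest $j$ for which some live $h$ of length $j$ has $f(X(h))<Q(h)$. Assign $f$ to $(j,x)$, where $x=X(h)$. The same inequality holds for $h=h_{j,x}$, which we now use. Since $Q(h)>0$, one has $j<\tau$ and $|x|\le R$. By maximality of $j$, $f(X(h^+))\ge Q(h^+)$ for every extension. The martingale property gives
$$\mathbb E\big[\,|f(X(h^+))-Q(h^+)|\ \big|\ h\big]=f(x)-Q(h)+\mathbb 1_F(j,x)<\mathbb 1_F(j,x).$$
Hence $(j,x)\in F$.

If $f$ and $f'$ are assigned to the same pair, the triangle inequality gives $\mathbb E[|(f-f')(x+Y)|\mid h]\le2$, where $Y$ is the next increment. Consequently $|(f-f')(x)|\le2$ and $\mathbb E[|(f_1-f_1')\cdot Y|\mid h]\le4$. It follows that
$$|f_1-f_1'|^2/\Gamma\le\mathbb E\big[((f_1-f_1')\cdot Y)^2\mid h\big]\le4\Gamma|f_1-f_1'|,$$
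so $|f_1-f_1'|\le4\Gamma^2$.

The change of coordinates $(f_0,f_1)\mapsto(f(x),f_1)$ preserves volume. The functions assigned to any one point of $F$ thus lie in a set of volume at most $C_{q,\Gamma}$. Comparing volumes proves the lemma. ∎

### Proof of Proposition IV.8

Put $\epsilon=J(\pi)-J^*$. Some reachable closed communicating class of $(z_t)$ has average cost at most $J(\pi)$. Run the chain in stationarity on this class, and let $\mu\in\mathcal O$ be the law of $u_t$.

*The state tracks the exposure.* By Proposition III.1 and the Perron–Frobenius theorem, there is $\varphi_i>0$ on the class with $W_i\varphi_i\le\varphi_i$. Set
$$Z^i_t=\sum_{j<t}\ell_i(u_j)+\ln\varphi_i(z_t)-\ln\varphi_i(z_0).$$
Then $\mathbb Ee^{Z_t^i}\le1$ and $\mathbb EZ^i_t=t\,\ell_i\cdot\mu$. In particular $\ell_i\cdot\mu\le0$. Identity (3) now writes $c\cdot\mu-J^*\le\epsilon$ as a sum of nonnegative terms, so
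$$\mu(\mathcal U\setminus B)\le C\epsilon,\qquad-\ell_i\cdot\mu\le C\epsilon\quad(i\in I).\tag{9}$$
Thus $\mathbb E[e^{Z^i_t}-1-Z^i_t]\le Ct\epsilon$ for $i\in I$. The function $e^x-1-x$ is nonnegative, and it is at least $\eta^2/3$ when $|x|\ge\eta$ and $0<\eta\le1$. Therefore
$$\Pr\{|Z_t^i|>\eta\}\le Ct\epsilon/\eta^2\quad(i\in I).\tag{10}$$

*Most times are good.* Put
$$\tau=\Big\lfloor\frac{n}{N\ln^5n}\Big\rfloor,\qquad R=\frac{\sqrt n}{2\ln^2n},\qquad\eta=\frac{\delta_n}{2\sqrt d\,\ln^2n}.$$
Call $t\in\{0,N,\dots,(\tau-1)N\}$ *good* on a sample path if
$$u_0,\dots,u_{t-1}\in B,\qquad\max_{i\in I}|Z_t^i|\le\eta,\qquad\max_{j\le t}|M_j|\le R.$$
Each condition fails with probability at most $C/\ln n$. For the first two, use (9), (10) and $\epsilon\le\delta_n^2/(n\ln^5n)$. For the third, use Doob's inequality and $\mathbb E|M_t|^2\le Ct$.

For large $n$, the expected number of good times is therefore at least $\tau/2$. Condition on a value of $z_0$ for which this remains true.

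*The state determines the counts.* Suppose good times $t,t'$, possibly on different paths, end in the same state $z$. Let $K,K'$ be their count vectors. The boundary terms in (5) and in $Z^i$ cancel on subtraction, giving
$$|\mathbf 1\cdot(K-K')|\le N\tau,\qquad|\Pi(K-K')|\le2R,\qquad|L(K-K')|\le2\sqrt d\,\eta.$$
Hence $\|K-K'\|_n\le(\ln n)^{-2}$, and Lemma IV.6 gives $K=K'$. Thus $t=t'$, and by (5) the two martingale values agree.

The set $F$ of pairs $(t/N,M_t)$ arising at good times therefore has at most $Nm$ elements. By Part 3 of Lemma IV.5, Lemma IV.7 applies to $X_j=M_{jN}$ with a $\Gamma$ independent of the policy. It yields
$$(\tau/2)^{q+1}\le CR^qNm,\qquad\text{so}\qquad m\ge\frac{n^{1+q/2}}{C(\ln n)^{5q+5}}.\qquad∎$$

### Proof of Proposition IV.9

*Safety.* A rounding in Step 2 changes a debt $x_i$, $i\in I$, by an amount $\zeta_i$ with conditional mean $\Delta^2$ and $|\zeta_i-\Delta^2|\le\Delta$. Hoeffding's lemma gives $\mathbb Ee^{-\zeta_i}\le1$. Put $\zeta_i=0$ if there is no rounding.

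After Steps 1–2, the new debt is $x_i+\Lambda_i+\zeta_i$ for $i\in I$, and at least $x_i+\Lambda_i$ for $i\notin I$. At this stage (2) holds with weak inequality. Every debt has changed by less than $C_0$, so a switch in Step 3 strictly raises every debt. That switch has positive probability, which makes (2) strict.

In a rescue state every debt falls by one, and (2) follows from (7). Proposition III.2 now gives safety.

*Stationary reduction.* Consider the finite chain $(s,y)$ at block boundaries. From any initial state, its Cesàro limit law is stationary. It therefore suffices to bound the cost under an arbitrary stationary law. Let $\phi$ be the probability that a block ends with a switch in Step 3, and $\psi$ the probability that it includes a rounding. Each rescue state then has probability $\phi$.

*Rescues are rare.* Let $\chi=C_0^{-2}$. Define $\Phi=\sum_ie^{\chi|x_i|}$ in normal mode and $\Phi=D$ in rescue states.

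If $|x_i|\ge C_0$, then Steps 1–2 preserve the sign of $x_i$. By (6) and $\Delta\le1$, they change $|x_i|$ by an amount with mean at most $-1$ and magnitude below $C_0$. By Hoeffding's lemma, $e^{\chi|x_i|}$ does not increase in expectation. If $|x_i|<C_0$, this term stays bounded by a constant. Thus Steps 1–2 raise $\Phi$ by at most $C$ in expectation.

Step 3 never raises $\Phi$, and a switch forced by (8) lowers it by at least $e^{\chi H}-1$. Rescue blocks leave it unchanged. The stationary mean change of $\Phi$ is zero, so forced switches have probability at most $Ce^{-\chi H}$. Adding the unforced switches gives $\phi\le Ce^{-\chi H}$.

*Roundings are rare.* Put $k=0$ in rescue states, and define
$$\Phi'=\frac{|\mathbf 1\cdot k|}{gn}+\frac{|\Pi k+G(s)|^2}{g^2n}.$$
By (5), Step 1 changes $\Pi k+G(s)$ by a bounded vector of mean zero. It therefore raises $\Phi'$ by at most $C/n$ in expectation. For large $n$, one has $\Phi'\ge3$ just before a rounding and $\Phi'\le5/2$ just after it. Switches and rescue blocks end with $\Phi'\le C/n$, so they raise it by at most $C/n$. Stationarity gives $\psi\le C/n$.

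*Cost.* Let $\mu\in\mathcal O$ be the expected frequency vector of a block. Steering rules use only $B$, so $\varrho\cdot\mu\le CH\phi$. For $i\in I$, stationarity of the debt gives
$$-b\,\ell_i\cdot\mu=\mathbb E\big[x_i(y^+)-x_i(y)-\Lambda_i\big].$$
Roundings contribute $\psi\Delta^2$ to the right side. Switches contribute at most $2(H+C_0)\phi$, and rescue blocks at most $C(H+C_0)\phi$. By (3),
$$c\cdot\mu-J^*\le C\big(\psi\Delta^2+He^{-\chi H}\big).\tag{11}$$
Choose $H=O(\ln n)$ with $He^{-\chi H}\le\delta_n^2/n$. Then $J(\pi)-J^*\le Cg^2\delta_n^2/n$.

*Memory.* Since $\Psi$ is fixed and invertible, a volume comparison shows that at most $C(gn)(g\sqrt n)^qH^d$ integer vectors satisfy (8). The other debts contribute a factor $(H+1)^{D-d}$. Including the rescue states and the block history, the total is at most $n^{1+q/2}(\ln n)^C$. ∎

### Proof of Proposition IV.10

Store the debts $x_i$, $i\in I$, directly in place of $k$, and add $\Lambda_i$ to them in Step 1.

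For the first bound, keep these debts on the grid $\Delta\mathbb Z$, where $0<\Delta\le1$. In Step 2 of every normal block, add $\Delta^2$ and round without bias to an adjacent grid point. The resulting $\zeta_i$ has the two properties used above. The proofs of safety and of (11) therefore apply, with $\psi\le1$. There are at most $C\Delta^{-d}H^D$ states. Choosing $H=O(\ln(1/\Delta))$ with $He^{-\chi H}\le\Delta^2$ gives the claim.

If the exposures are rational, the debts lie on a fixed grid, and Step 2 can be omitted. There are then at most $CH^D$ states, and (11) holds with $\psi=0$. Taking $H$ of order $m^{1/D}$ gives the second bound. Density follows because $\Theta$ is open and $\mathcal Z$ is closed with empty interior. ∎
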